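\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lr}[2]{\llbracket #1; #2 \rrbracket}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ourparagraph}[1]{\smallskip\noindent{\bf #1.}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{recall}{Recall}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large\bf Information-Flow Analysis of Affine Computations on Uniform Inputs:\\[2pt]
A Closed Form for Four Parties and \#P-Hardness for Five}

\bigskip
Claude. Autonomous unpublished manuscript
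\end{center}

\begin{abstract}
A secure multi-party computation hides everything except its output, and the output alone may say a great deal about an input. Ah-Fat and Huth gave a closed form for the min-entropy that a targeted input retains after a three-party affine computation, and asked what happens with more parties. We answer this question in their setting, where the honest inputs are independent and uniform on intervals of integers. For four parties we derive an explicit formula, valid for all coefficients and input sizes. Its parameters are found by Euclid's algorithm, so the number of arithmetic operations is independent of the input sizes and logarithmic in the coefficients. For five parties, with all data in binary, we prove that exact evaluation is \#P-hard, even if the target holds a single bit. More generally, for fixed numbers of targets and spectators, the problem is solvable in polynomial time with at most two spectators and is \#P-hard with three or more. The obstacle lies in large coefficients: for one target and any fixed number of spectators, we give an exact algorithm that is polynomial in the values of the coefficients and in the logarithms of the input sizes.
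\end{abstract}

\section{Introduction}

Protocols for Secure Multi-party Computation (SMC) let several parties evaluate a public function while disclosing only its value \cite{yao}. Before taking part, a party may want to know what this value will disclose about its own input. In the model of \cite{ah17,ah18}, an \emph{attacker} tries to guess the input $Y$ of a \emph{target} from the output $O$, and the remaining parties are \emph{spectators}. The best probability of success is the vulnerability $\V(Y\mid O)$, and the target's privacy is the min-entropy $\HH(Y\mid O)=-\log\V(Y\mid O)$. Evaluating these from their definition means enumerating the input space, which is out of reach for inputs of realistic length.

Ah-Fat and Huth \cite{ah19} removed this enumeration for affine functions of three parties. Let $O=\beta Y+\gamma Z$, where $\beta,\gamma$ are positive and coprime and $Y,Z$ are independent and uniform on $\lr{0}{n}$ and $\lr{0}{m}$. Their main result is that
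\begin{equation}\label{eq:source}
\V(Y\mid O)=\frac{\beta n+\gamma m+1-(\beta-1)(\gamma-1)}{(n+1)(m+1)}
\end{equation}
if $n\ge\gamma$ and $m\ge\beta$, and that $\V(Y\mid O)=1$ otherwise. The only non-constant cost is that of a greatest common divisor. They left the case of more parties open. Their proof uses the fact that the output and the target's input determine the input of a lone spectator, so that it suffices to count outputs. This fails as soon as there are two spectators.

We extend their result and determine how far it can be extended. For honest inputs that are independent and uniform on intervals, we prove the following.
\begin{enumerate}
\item \emph{Four parties} (Theorem~\ref{thm:four}). With one target and two spectators, $\V(Y\mid O)$ is given by an explicit formula with a bounded number of terms. It is evaluated in $\mathcal{O}(\log C)$ arithmetic operations, where $C$ bounds the coefficients, whatever the input sizes. The three-party problem is the special case in which one spectator has a single possible input.
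\item \emph{Five parties} (Theorem~\ref{thm:hard}). With one target and three spectators, computing $\V(Y\mid O)$ exactly from data in binary is \#P-hard. Unless $\mathrm{FP}=\#\mathrm{P}$, no formula for five parties can be evaluated in polynomial time, so the number four in the first result is optimal.
\item \emph{Any fixed number of parties} (Corollary~\ref{cor:dichotomy} and Theorem~\ref{thm:small}). The threshold between two and three spectators is the same for every fixed number of targets. For one target, exact evaluation beyond the threshold is still possible in time polynomial in $C$ and in the logarithms of the input sizes.
\end{enumerate}

\ourparagraph{Outline of Paper}
Section~\ref{sec:method} explains the ideas informally and Section~\ref{sec:related} reviews earlier work. The model is set up in Section~\ref{sec:model}. Section~\ref{sec:two} derives the four-party formula, and Section~\ref{sec:three} treats five or more parties. Worked examples appear in Section~\ref{sec:examples}, and we conclude in Section~\ref{sec:conclusion}.

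\ourparagraph{Notations}
We write $\lr{a}{b}=\{a,a+1,\dots,b\}$, $[M]=\lr{0}{M-1}$ and $x_+=\max(x,0)$. Logarithms are in base $2$. An arithmetic operation is an addition, subtraction, multiplication, comparison or division with remainder of integers. Polynomial time always refers to bit complexity, and \#P-hardness to polynomial-time Turing reductions.

\section{Methodology}\label{sec:method}

This section is an informal guide to the proofs in Sections~\ref{sec:two} and~\ref{sec:three}.

With two spectators, the inputs of theirs that explain a given output and a given value of the target lie on a line segment. There are more than $t$ such explanations exactly when a shifted output is feasible for certain smaller input intervals. The vulnerability is thus proportional to a sum of layers, each of which counts the values of a linear form on a three-dimensional box. All layers but two can be summed directly.

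To count the values on a box, we join inputs that have the same output by means of three moves. If the moves are well chosen, the inputs with any given output form a connected piece of a planar triangulation, without holes. Each output then contributes $1$ to the number of vertices minus edges plus triangles, and these three totals are easy to write down. The main point is that three suitable moves exist for \emph{every} box, however thin, and can be found quickly.

\begin{example}\label{ex:small}
Let $o=5y+3z_1+4z_2$ with $(y,z_1,z_2)\in[3]\times[8]\times[7]$. The moves $(2,-2,-1)$, $(-1,3,-1)$ and $(-1,-1,2)$ preserve $o$. On the $168$ inputs they create $36+60+70$ edges and $50$ triangles, so there are $168-166+50=52$ outputs. The second and last layer comes from the box $[3]\times[4]\times[4]$ and has $28$ outputs. Hence $\V(Y\mid O)=(52+28)/168$.
\end{example}

With three spectators, the explanations are the lattice points of a polygon, and their number can fluctuate in a complicated way. We choose coefficients for which the advantage of one guess over another is essentially the sum of a square wave along an orbit of a circle rotation. If the angle has large partial quotients, this sum behaves like $\sum_i w_i\varepsilon_i$, with independent random signs $\varepsilon_i$ and weights $w_i$ of our choice. The vulnerability then reveals $\E|\sum_i w_i\varepsilon_i|$, which is \#P-hard to compute.

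\section{Related Works}\label{sec:related}

\subsection{Information Flow from the Output of a Secure Computation}

Min-entropy was put forward as a measure of leakage by Smith \cite{smith}, and entropy measures were applied to the outputs of SMC in \cite{ah17,ah18}. The work closest to ours is \cite{ah19}. We reuse its normalisations and, in Lemma~\ref{lem:sum}, its division of the output range into a full middle part and two symmetric ends. The same authors later treated two-party and three-party auctions \cite{ah20}. Baccarini, Blanton and Zou \cite{bbz} study unweighted sums with many spectators, using Shannon and differential entropy.

\subsection{The Frobenius Problem in Three Variables}

The three moves of Lemma~\ref{lem:signs} are classical for variables without upper bounds \cite{johnson,herzog}, as are Euclidean algorithms for the associated Frobenius number \cite{rodseth,davison}. Counting a semigroup through an Euler characteristic is also a known technique \cite{scarfwoods}. Upper bounds on the variables can invalidate a set of connecting moves; see \cite{rapallo} for this issue in contingency tables. Our remedy for thin boxes uses the mechanism of the three-gap theorem \cite{slater}.

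\subsection{Counting Lattice Points in Fixed Dimension}

In fixed dimension, the lattice points of a polytope and their projections can be counted in polynomial time \cite{barvinok,bw}. We use the second result in Corollary~\ref{cor:dichotomy}. It does not provide the explicit formula or the operation count of Theorem~\ref{thm:four}. Minimising the number of lattice points over translates is NP-hard for polygons with many sides \cite{eh} and for polytopes with boundedly many vertices in dimension six \cite{np}. Those reductions design the shape of the polytope, whereas we have only a box and one linear form at our disposal.

The approximation of sums over a rotation by sums of nearly independent terms comes from ergodic theory \cite{huveneers,cil}. We prove the quantitative version that we need. The hardness of computing $\E|\sum_i w_i\varepsilon_i|$ is due to Gopalan, Nisan and Roughgarden \cite{gnr}.

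\section{Information Flow Analysis in Secure Multi-Party Affine Computations}\label{sec:model}

There are $k+2$ parties: an attacker, a target with input $Y$, and $k$ spectators with inputs $Z_1,\dots,Z_k$. Once the attacker's own input is fixed, the output is
\[ O=\alpha+c_0Y+c_1Z_1+\dots+c_kZ_k \]
for known integers $\alpha,c_0,\dots,c_k$. We wish to compute $\V(Y\mid O)=\sum_o\max_y\Pr(Y=y,\,O=o)$.

\begin{assumption}
The inputs $Y,Z_1,\dots,Z_k$ are independent and uniform on intervals of integers of sizes $M_0,M_1,\dots,M_k\ge1$.
\end{assumption}

If $c_0=0$ then nothing leaks, and a spectator with a zero coefficient can be ignored. Translating or reflecting an input does not change the vulnerability, nor does translating or rescaling the output. As in \cite{ah19}, the following therefore costs no generality.

\begin{assumption}
We have $\alpha=0$, $Y\in[M_0]$ and $Z_i\in[M_i]$. The coefficients are positive and $\gcd(c_0,\dots,c_k)=1$.
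\end{assumption}

We let $C\ge2$ be an upper bound on the absolute values of the coefficients before this normalisation. Define
\[
N(s)=\Big|\Big\{z\in[M_1]\times\dots\times[M_k]\ \Big|\ \sum_{i=1}^k c_iz_i=s\Big\}\Big|,
\qquad
W=\sum_{o\in\Z}\ \max_{y\in[M_0]}N(o-c_0y).
\]
Since $\Pr(Y=y,\,O=o)=N(o-c_0y)/(M_0\cdots M_k)$, we have
\begin{equation}\label{eq:VW}
\V(Y\mid O)=\frac{W}{M_0M_1\cdots M_k}.
\end{equation}
Our task is thus to compute the integer $W$.

\section{Privacy with two spectators}\label{sec:two}

In this section $k=2$. We put $d=\gcd(c_1,c_2)$, $a=c_1/d$ and $b=c_2/d$. Note that $d$ and $c_0$ are coprime.

\subsection{Reducing the vulnerability to output counts}

For $n\ge1$, let $W(n)$ be the value of $W$ for the coefficients $(c_0,a,b)$ and the sizes $(n,M_1,M_2)$. Let $W(0)=0$.

\begin{lemma}\label{lem:gcd}
If $M_0=dn+\rho$ with $0\le\rho<d$, then $W=\rho\,W(n+1)+(d-\rho)\,W(n)$.
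\end{lemma}

\begin{proof}
Write $y=y_0+dy'$ with $y_0\in[d]$, so that $o=c_0y_0+d(c_0y'+az_1+bz_2)$. The residue of $o$ modulo $d$ determines $y_0$, so the sum defining $W$ splits according to $y_0$. The variable $y'$ ranges over $[n+1]$ if $y_0<\rho$, and over $[n]$ otherwise.
\end{proof}

Fix $n\ge1$ and define
\begin{equation}\label{eq:tau}
\begin{gathered}
L=a(M_1-1)+b(M_2-1),\qquad
T=\min\left(\floor{\frac{M_1-1}{b}},\floor{\frac{M_2-1}{a}}\right),\\
\tau=\min\left(T,\floor{\frac{L-c_0}{2ab}}_+\right).
\end{gathered}
\end{equation}
For $t\in\lr{0}{T}$, let
\[
S_t=\{az_1+bz_2\mid z_1\in[M_1-tb],\ z_2\in[M_2-ta]\},\qquad
A_t=\{c_0y+s\mid y\in[n],\ s\in S_t\},
\]
and $G_t(n)=|A_t|$. The least element of $S_t$ is $0$ and its greatest is $L_t=L-2abt$.

\begin{lemma}\label{lem:sum}
For $n\ge1$ we have
\begin{equation}\label{eq:Wn}
W(n)=\tau\,G_0(n)-ab\,\tau(\tau-1)+G_\tau(n)+n\,\big(M_1-(\tau+1)b\big)_+\big(M_2-(\tau+1)a\big)_+ .
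\end{equation}
\end{lemma}

\begin{proof}
In this proof $N$ refers to the coefficients $(a,b)$. The solutions of $az_1+bz_2=s$ in $[M_1]\times[M_2]$ are consecutive terms of a progression with step $(b,-a)$. For $t\ge0$, exactly $(N(s)-t)_+$ of them remain in the rectangle after adding $t(b,-a)$, namely those with $z_1<M_1-tb$ and $z_2\ge ta$. Hence
\begin{equation}\label{eq:tail}
\sum_s (N(s)-t)_+=(M_1-tb)_+(M_2-ta)_+ .
\end{equation}
It also follows that $N(s)\le T+1$ and that, for $t\le T$, we have $N(s)>t$ if and only if $s-tab\in S_t$. So $\max_yN(o-c_0y)>t$ if and only if $o-tab\in A_t$, which gives
\[ W(n)=\sum_{t=0}^T G_t(n). \]

Suppose that $\tau<t\le T$. Then $L_t<c_0$, so the $n$ translates of $S_t$ that form $A_t$ are disjoint and $G_t(n)=n|S_t|$. These layers contribute $n\sum_s(N(s)-\tau-1)_+$ in total. By \eqref{eq:tail}, this is the last term of \eqref{eq:Wn}.

Suppose now that $0\le t<\tau$. Then $L_t\ge c_0+2ab$. Since $t<T$, the numbers $m_1=M_1-1-tb$ and $m_2=M_2-1-ta$ satisfy $m_1\ge b$ and $m_2\ge a$. Let $s\in\lr{ab}{L_t-ab}$. On the real solutions of $az_1+bz_2=s$ with $0\le z_i\le m_i$, the quantity $az_1$ sweeps a closed interval of length
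\[ \min(s,\ am_1,\ bm_2,\ L_t-s)\ge ab . \]
Consecutive integer solutions differ by $ab$ in this quantity, so $s\in S_t$. Thus $S_t$ contains $\lr{ab}{L_t-ab}$, which has more than $c_0$ elements. Consequently $A_t$ contains $\lr{ab}{E_t-ab}$, where $E_t=L_t+c_0(n-1)$ is its greatest element.

An output below $ab$ forces $z_1<b$ and $z_2<a$, so the number $e$ of elements of $[ab]$ missing from $A_t$ does not depend on $t$. The set $A_t$ is symmetric under $o\mapsto E_t-o$. Therefore $G_t(n)=E_t+1-2e=G_0(n)-2abt$. Summing over $t<\tau$ gives the first two terms of \eqref{eq:Wn}, and the layer $t=\tau$ is the third.
\end{proof}

\subsection{Counting the outputs on a three-dimensional box}\label{subsec:box}

This subsection is independent of the previous one. Let $c=(c_0,c_1,c_2)$ be any vector of positive integers with greatest common divisor $1$, and let $\cB=[M_0]\times[M_1]\times[M_2]$ be any non-empty box. We want the number of values of $c\cdot x$ for $x\in\cB$. A \emph{fibre} is a non-empty set of the form $\{x\in\cB\mid c\cdot x=o\}$. Let
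\[ \Lambda=\{v\in\Z^3\mid c\cdot v=0\},\qquad \Pi(v)=\prod_{i=0}^2\big(M_i-|v_i|\big)_+\quad(v\in\Z^3). \]

\begin{definition}
A basis $(p,q)$ of the lattice $\Lambda$ is \emph{adapted} to $\cB$ if any two points of a fibre are joined by a path in $\cB$ with steps among $\pm p$, $\pm q$ and $\pm(p+q)$.
\end{definition}

\begin{lemma}\label{lem:euler}
Let $(p,q)$ be adapted to $\cB$, and let $\delta_i=\max(|p_i|,|q_i|,|p_i+q_i|)$. Then
\begin{equation}\label{eq:G}
|\{c\cdot x\mid x\in\cB\}|=\Pi(0)-\Pi(p)-\Pi(q)-\Pi(p+q)+2\,\Pi(\delta).
\end{equation}
\end{lemma}

\begin{proof}
The integer points of a plane $c\cdot x=o$ form a coset of $\Lambda$. The triangles $\{x,x+p,x+p+q\}$ and $\{x,x+q,x+p+q\}$ on these points triangulate the plane. A fibre $F$ induces a plane subgraph of this triangulation, and the subgraph is connected because the basis is adapted.

A bounded face of the subgraph lies in the convex hull of $F$ and contains the interior of some triangle. The vertices of that triangle are integer points of the convex hull, so they belong to $F$. The face is therefore that triangle. By Euler's formula, the number of vertices minus edges plus triangles within $F$ is $1$.

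We sum over all fibres. The box contains $\Pi(0)$ points and $\Pi(v)$ pairs $\{x,x+v\}$. Both kinds of triangle have extent $\delta_i$ in coordinate $i$, so the box contains $\Pi(\delta)$ triangles of each kind.
\end{proof}

It remains to find an adapted basis. We start from the classical moves for unbounded variables \cite{johnson,herzog}, and include a construction for completeness.

\begin{lemma}\label{lem:signs}
In $\mathcal{O}(\log C)$ arithmetic operations one can find $u^0,u^1,u^2\in\Lambda$ with sum $0$, any two of which form a basis, such that $u^i_j\le0$ whenever $i\ne j$.
\end{lemma}

\begin{proof}
With $d,a,b$ defined from $c$ as above, find integers $r,s$ with $ar-bs=c_0$ and $0\le s<a$. Then $0<r\le c_0+b$. Put $p=(0,b,-a)$ and $q=(-d,r,-s)$. These form a basis of $\Lambda$, since $d$ divides $v_0$ for all $v\in\Lambda$ and the vectors with $v_0=0$ are the multiples of $p$.

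Let $\cC=\{v\in\Lambda\mid v_1\ge0\ge v_2\}$. As long as possible, replace $p$ by $p-q$ if $p-q\in\cC$, or $q$ by $q-p$ if $q-p\in\cC$. Throughout, $(p,q)$ is a basis contained in $\cC$, and $p_0\ge0\ge q_0$.

The linear form $h(v)=v_1-v_2$ is positive on $\cC\setminus\{0\}$. The process therefore follows an initial segment of the subtractive Euclidean algorithm on $(h(p),h(q))$, whose starting values are at most $3C$. It consists of $\mathcal{O}(\log C)$ runs of identical steps, and the length of a run is found with at most two divisions.

At the end, the coordinates of index $1$ and $2$ of $p-q$ are non-zero and have the same sign. As $p_0-q_0\ge0$ and $c\cdot(p-q)=0$, they are negative. We take $u^0=p-q$, $u^1=q$ and $u^2=-p$.
\end{proof}

Note that $u^i_i>0$, since $u^i\neq0$ and $c\cdot u^i=0$. The next lemma orders a collection of steps so that the path stays in the box.

\begin{lemma}\label{lem:shuffle}
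Let $p,q\in\Lambda$ and an index $i$ satisfy $0\le p_i\le M_i$, $-M_i\le q_i\le0$, and $p_jq_j\ge0$ for $j\ne i$. Let $x,x'\in\cB$ with $x'-x=mp+m'q$ for integers $m,m'\ge0$. Then there is a path in $\cB$ from $x$ to $x'$ with steps among $p$, $q$ and $p+q$. If $p_i-q_i\le M_i$, the step $p+q$ is not needed.
\end{lemma}

\begin{proof}
We use induction on $m+m'$. If $mm'=0$, the straight path stays in $\cB$ by convexity. Otherwise, for $j\ne i$, the $j$-th coordinates of $x+p$, $x+q$ and $x+p+q$ lie between $x_j$ and $x'_j$. Only coordinate $i$ needs attention.

If $x_i+p_i<M_i$ we step by $p$. Failing that, if $x_i+q_i\ge0$ we step by $q$. If both conditions fail, then $p_i-q_i>M_i$ and
\[ 0\le M_i+q_i\le x_i+p_i+q_i<p_i\le M_i, \]
so we may step by $p+q$. In each case the induction hypothesis applies to the new point.
\end{proof}

\begin{theorem}\label{thm:basis}
Every box $\cB$ has an adapted basis, and one can be found in $\mathcal{O}(\log C)$ arithmetic operations.
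\end{theorem}

\begin{proof}
Take the vectors of Lemma~\ref{lem:signs}. For any ordering $(i,j,l)$ of the three indices, the basis $(p,q)=(-u^l,u^j)$ has $p_i-q_i=u^i_i$ and satisfies
\begin{equation}\label{eq:signs}
p_i\ge0\ge q_i,\qquad p_j,q_j\ge0,\qquad p_l,q_l\le0 .
\end{equation}

\emph{Case 1: $u^i_i\le M_i$ for all $i$.} We show that $(u^0,u^1)$ is adapted. Its steps are $\pm u^0,\pm u^1,\pm u^2$. Let $x,x'$ lie in one fibre, and write $x'-x=n_0u^0+n_1u^1+n_2u^2$ with integers $n_0,n_1,n_2$. Order the indices so that $n_j\ge n_i\ge n_l$. Since the three vectors sum to $0$,
\[ x'-x=(n_i-n_l)(-u^l)+(n_j-n_i)\,u^j . \]
Lemma~\ref{lem:shuffle} gives a path that uses only the steps $-u^l$ and $u^j$.

\emph{Case 2: $u^i_i>M_i$ for some $i$.} Start from $(p,q)=(-u^l,u^j)$. While $p_iq_i\ne0$ and $\max(p_i,-q_i)>M_i$, replace $p$ by $p+q$ if $p_i\ge-q_i$, and replace $q$ by $p+q$ otherwise. This keeps a basis that satisfies \eqref{eq:signs}. It also keeps $p_i-q_i>M_i$, because the new value of $p_i-q_i$ is the old value of $\max(p_i,-q_i)$. The process is an initial segment of the subtractive Euclidean algorithm on $(p_i,-q_i)$. These numbers start at $\mathcal{O}(C^2)$, so grouping identical steps gives $\mathcal{O}(\log C)$ operations.

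We show that the final basis is adapted. Let $x,x'$ lie in one fibre, with $x'-x=mp+m'q$. If $p_i=0$, then $-q_i>M_i$ forces $m'=0$, and the straight path works. The case $q_i=0$ is symmetric. Otherwise $\max(p_i,-q_i)\le M_i$. If $mm'<0$ we would have $|x'_i-x_i|\ge p_i-q_i>M_i$, which is impossible. After exchanging $x$ and $x'$ if necessary, we have $m,m'\ge0$, and Lemma~\ref{lem:shuffle} applies.
\end{proof}

We can now assemble the four-party formula.

\begin{theorem}\label{thm:four}
Let $O=c_0Y+c_1Z_1+c_2Z_2$, where the coefficients are positive, at most $C$, and have greatest common divisor $1$. Let the inputs be independent and uniform on intervals of sizes $M_0,M_1,M_2$. Write $d=\gcd(c_1,c_2)$, $a=c_1/d$, $b=c_2/d$ and $M_0=dn+\rho$ with $0\le\rho<d$. Then
\[
\HH(Y\mid O)=-\log\frac{\rho\,W(n+1)+(d-\rho)\,W(n)}{M_0M_1M_2},
\]
where $W(0)=0$ and the other values of $W(\cdot)$ are given by \eqref{eq:tau} and \eqref{eq:Wn}. Each term $G_t(m)$ that occurs is the right-hand side of \eqref{eq:G} for the coefficients $(c_0,a,b)$, the box $[m]\times[M_1-tb]\times[M_2-ta]$ and the basis of Theorem~\ref{thm:basis}. The fraction is obtained in $\mathcal{O}(\log C)$ arithmetic operations on integers of $\mathcal{O}(\log(CM_0M_1M_2))$ bits.
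\end{theorem}

\begin{proof}
Combine \eqref{eq:VW} with Lemmas~\ref{lem:gcd}, \ref{lem:sum} and~\ref{lem:euler}. Theorem~\ref{thm:basis} is used at most four times. Every integer that occurs is bounded by a fixed polynomial in $C$ and the sizes.
\end{proof}

\section{Privacy with three or more spectators}\label{sec:three}

The auxiliary notation of Section~\ref{sec:two} is no longer in force. We rely on two known facts.

\begin{recall}[\cite{barvinok,bw}]\label{rec:barvinok}
In fixed dimension, the number of integer points of a rational polytope can be computed in polynomial time. So can the size of the image of these points under a given integer linear map.
\end{recall}

\begin{recall}[\cite{gnr}]\label{rec:kappa}
Let $\varepsilon_1,\dots,\varepsilon_r$ be independent uniform signs. It is \#P-hard to compute $\kappa(w)=\E|\sum_iw_i\varepsilon_i|$ from positive integers $w_1,\dots,w_r$ written in binary.
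\end{recall}

\begin{proof}
For an integer $X$, the quantity $(|X+1|+|X-1|)/2-|X|$ is $1$ if $X=0$ and is $0$ otherwise. Hence $2^r(\kappa(w,1)-\kappa(w))$ is the number of sign vectors with $\sum_iw_i\varepsilon_i=0$. Computing this number is the \#P-complete counting version of \textsc{Partition}.
\end{proof}

\subsection{Encoding random signs in a linear form}

Fix weights $w_1,\dots,w_r$. After doubling them we may assume that they are even. Write $\kappa=\kappa(w)$, and put
\[ B=\sum_iw_i\ge2,\qquad A=2^{r+10}B^2 . \]
As $\kappa$ is a multiple of $2^{-r}$, it suffices to find it with an error below $2^{-r-1}=512B^2/A$.

Let $p_0=0$, $p_1=1$, $q_0=1$, $q_1=A+1$, and $(p_{i+1},q_{i+1})=A(p_i,q_i)+(p_{i-1},q_{i-1})$. The fractions $p_i/q_i$ are the convergents of the continued fraction $[0;A+1,A,A,\dots]$, and are in lowest terms. Every $q_i$ is odd, and $q_{i+1}\ge Aq_i$. Put
\[ \theta=\frac{p_{r+1}}{q_{r+1}},\qquad R=\sum_{i=1}^r w_iq_i . \]
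The standard estimates for convergents give $1/(A+2)\le\theta\le1/(A+1)$ and $|\theta-p_i/q_i|\le1/(Aq_i^2)$ for $i\le r$.

Let $\varphi$ be the function of period $1$ that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. We write $\|\cdot\|$ for the $L^1$ norm on $\mathbb{R}/\Z$ in the variable $x$. For all real $\sigma,\sigma'$ we have
\begin{equation}\label{eq:shift}
\|\varphi(x-\sigma)-\varphi(x-\sigma')\|\le4|\sigma-\sigma'| .
\end{equation}

\begin{lemma}\label{lem:rotation}
The norm $\|\sum_{j\in[R]}\varphi(x-j\theta)\|$ differs from $\kappa$ by at most $4B^2/A$.
\end{lemma}

\begin{proof}
For odd $q$ we have $\sum_{j\in[q]}\varphi(x-j/q)=\varphi(qx)$. Indeed, both sides have period $1/q$. The number of positive terms on the left is $(q+1)/2$ for $0\le x<\frac1{2q}$, and $(q-1)/2$ for $\frac1{2q}\le x<\frac1q$.

Cut $[R]$ into consecutive blocks of lengths $w_1q_1,\dots,w_rq_r$. Block $i$ contributes $\sum_{j\in[w_iq_i]}\varphi(x-\sigma_i-j\theta)$ for some real $\sigma_i$. Replacing $j\theta$ by $jp_i/q_i$ turns this into $w_i\psi_i(x)$, where $\psi_i(x)=\varphi(q_i(x-\sigma_i))$. By \eqref{eq:shift}, the change has norm at most
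\[ \sum_{j\in[w_iq_i]}\frac{4j}{Aq_i^2}\le\frac{2w_i^2}{A}. \]
The norm in the statement is thus within $2B^2/A$ of $\|\sum_iw_i\psi_i\|$.

We now exchange the functions $\psi_i$ for random signs, one at a time. Let
\[ \kappa_i=\int_0^1\E\Big|\sum_{h\le i}w_h\psi_h(x)+\sum_{h>i}w_h\varepsilon_h\Big|\,dx , \]
so that $\kappa_0=\kappa$ and $\kappa_r=\|\sum_iw_i\psi_i\|$. With $X=\sum_{h<i}w_h\psi_h(x)+\sum_{h>i}w_h\varepsilon_h$, we have
\[ \kappa_i-\kappa_{i-1}=\int_0^1\psi_i(x)g_i(x)\,dx,\qquad g_i(x)=\tfrac12\,\E\big(|X+w_i|-|X-w_i|\big). \]
The function $g_i$ is bounded by $w_i$ in absolute value, and jumps only where one of $\psi_1,\dots,\psi_{i-1}$ does. Since $\psi_h$ has $2q_h$ jumps, the circle splits into at most $4q_{i-1}$ arcs on which $g_i$ is constant. The integral of $\psi_i$ over any arc is at most $1/(2q_i)$ in absolute value. Hence $|\kappa_i-\kappa_{i-1}|\le2w_i/A$, and $|\kappa_r-\kappa|\le2B/A\le 2B^2/A$.
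\end{proof}

We next realise this rotation with integers. Let $M=2^\ell$ be the least power of two with $M\ge AR^2$, and let $Q=2(M-R)$. Choose an integer $P\equiv2\pmod4$ with $|P-\theta Q|\le2$. As $R$ is even and $R\ge2(A+1)$, we have
\begin{equation}\label{eq:params}
4\mid Q,\qquad Q\ge M\ge AR^2,\qquad P>0,\qquad P+1\le Q/A .
\end{equation}
All these numbers have polynomially many bits and can be computed in polynomial time.

Let $M'\ge M$ be any integer congruent to $M$ modulo $Q$. Define
\begin{gather*}
\widetilde N(s)=\big|\{(z_1,z_2)\in[M']^2\mid Pz_1+z_2\equiv s\!\!\pmod Q\}\big|,\\
D(s)=\widetilde N(s)-\widetilde N(s+Q/2),\qquad \mu=\frac1Q\sum_{s\in[Q]}|D(s)| .
\end{gather*}

\begin{lemma}\label{lem:mu}
We have $|\mu-\kappa|\le6B^2/A$. In particular, $\mu\le2B$.
\end{lemma}

\begin{proof}
The number $M'-R$ is an odd multiple of $Q/2$. When $z_1$ runs through $Q/2$ consecutive integers, $Pz_1$ covers evenly the subgroup of $\Z/Q\Z$ generated by $P$, because $P$ is even. This subgroup contains $P\cdot Q/4\equiv Q/2$. So the pairs with $z_1\ge R$ contribute equally to $\widetilde N(s)$ and $\widetilde N(s+Q/2)$, and cancel in $D(s)$.

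For a fixed $z_1=j<R$, the values $z_2\in[M'-R]$ contribute $\varphi((s-jP)/Q)$ to $D(s)$. There remain $R^2$ pairs, each of which changes $\sum_{s\in[Q]}|D(s)|$ by at most $2$. The function $\varphi(x-jP/Q)$ is constant on each interval $[s/Q,(s+1)/Q)$. Hence $\mu$ is within $2R^2/Q$ of $\|\sum_{j\in[R]}\varphi(x-jP/Q)\|$.

By \eqref{eq:shift}, replacing $P/Q$ by $\theta$ changes this norm by at most $\sum_{j\in[R]}8j/Q\le4R^2/Q$. Lemma~\ref{lem:rotation} and \eqref{eq:params} bound the total error by $(6+4B^2)/A\le6B^2/A$. The last claim follows from $\kappa\le B$.
\end{proof}

\subsection{Hardness of the five-party analysis}

\begin{theorem}\label{thm:hard}
Consider one target and three spectators with independent uniform inputs. Computing $\V(Y\mid O)$ exactly, from the coefficients and input sizes in binary, is \#P-hard. It remains so under each one of the following restrictions, where $\ell$ is part of the instance:
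\begin{enumerate}
\item[(a)] $M_0=2$ and $M_1=M_2=M_3=2^\ell$;
\item[(b)] $M_0=M_1=M_2=M_3=2^\ell$;
\item[(c)] every $M_i$ exceeds $(\max_jc_j)^e$, for an arbitrary fixed integer $e\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Recall~\ref{rec:kappa} and \eqref{eq:VW}, it suffices to recover $\kappa$ from $W$. We take $(c_1,c_2,c_3)=(P,1,Q)$ and $M_1=M_2=M'$. The greatest value of $Pz_1+z_2$ is $U=(P+1)(M'-1)\le QM'/A$. A pair counted by $\widetilde N(s)$ determines the integer $z_3=(s-Pz_1-z_2)/Q$, so
\begin{equation}\label{eq:plateau}
N(s)\le\widetilde N(s)\ \text{ for all } s,\qquad N(s)=\widetilde N(s)\ \text{ if } U\le s\le Q(M_3-1).
\end{equation}

\emph{Restrictions (a) and (b).} Take $M'=M_3=M$, $M_0\in\{2,M\}$ and $c_0=3QM/4-Q/2$. Then $c_0\equiv Q/2\pmod Q$. The function $N$ vanishes outside $\lr{0}{L}$, where $L=U+Q(M-1)$, and $N(s)=N(L-s)$.

Since $2c_0>L$, each output is compatible with at most two values of $y$, and if there are two they are consecutive. The maximum of two numbers is their sum minus their minimum, so
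\[ W=M_0M^3-(M_0-1)\,\Omega,\qquad \Omega=\sum_{s=0}^{L-c_0}\min\big(N(s),N(s+c_0)\big). \]
The number $L-c_0=U+QM/4-Q/2$ is odd, because $U$ is odd. Write it as $2K-1$. Then $K\ge QM/16\ge U$. The reflection $s\mapsto2K-1-s$ exchanges $N(s)$ and $N(s+c_0)$, so the terms with $s\in[K]$ make up half of $\Omega$. Therefore
\[ \Delta:=\sum_{s\in[K]}\big(N(s)-N(s+c_0)\big)_+=\sum_{s\in[K]}N(s)-\frac\Omega2 . \]
The last sum counts the integer points of a three-dimensional polytope. By Recall~\ref{rec:barvinok}, we can compute $\Delta$ from $W$ in polynomial time.

For $s\in[K]$ we have $U\le s+c_0\le L-K\le Q(M-1)$, so $N(s+c_0)=\widetilde N(s+Q/2)$ by \eqref{eq:plateau}. By \eqref{eq:plateau} again, the term of index $s$ in $\Delta$ lies between $0$ and $D(s)_+$, and equals $D(s)_+$ if $s\ge U$. As $D(s+Q/2)=-D(s)$, the sum of $D_+$ over any $Q$ consecutive integers is $Q\mu/2$. Thus
\[ (K-U-Q)\,\frac\mu2\le\Delta\le(K+Q)\,\frac\mu2 . \]
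Using $Q\le QM/A$, we obtain
\[ \Big|\frac{2\Delta}{K}-\mu\Big|\le\mu\,\frac{U+Q}{K}\le2B\cdot\frac{2QM/A}{QM/16}=\frac{64B}{A}\le\frac{32B^2}{A}. \]
By Lemma~\ref{lem:mu}, the number $2\Delta/K$ is within $38B^2/A<2^{-r-1}$ of $\kappa$, and so determines it.

\emph{Restriction (c).} Take $c_0=Q/2$, $M_0=M'=M+Q^e$ and $M_3=5M'^3$. The largest coefficient is $Q$, so the restriction holds. Let $\nu(o)=\max(\widetilde N(o),\widetilde N(o+Q/2))$. Its sum over $Q$ consecutive integers is the integer
\[ S=M'^2+Q\mu/2\le2M'^2 . \]
By \eqref{eq:plateau}, the term of index $o$ in $W$ is at most $\nu(o)$. The choices $y=0$ and $y=1$ show that it equals $\nu(o)$ when $Q(M'-1)\le o<Q(M_3-1)$. It vanishes unless $0\le o<Q(M_3+M')$. Hence $|W/M_3-S|\le M'S/M_3\le2/5$. Rounding $W/M_3$ gives $S$, hence $\mu$, and then $\kappa$ by Lemma~\ref{lem:mu}.
\end{proof}

\subsection{Extending the analysis to any fixed number of parties}

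The model of \cite{ah17,ah18} also allows several targets. In that case $Y$ is the vector of their inputs, and the attacker must guess all of it.

\begin{corollary}\label{cor:dichotomy}
Fix $t\ge1$ and $k\ge0$. Consider affine computations with $t$ targets and $k$ spectators, non-zero coefficients, and independent inputs that are uniform on intervals, all data being in binary. Then $\V(Y\mid O)$ is computable in polynomial time if $k\le2$, and is \#P-hard to compute if $k\ge3$.
\end{corollary}

\begin{proof}
The analogue of \eqref{eq:VW} holds, with the maximum in $W$ taken over vectors $y$. For $k\le2$ we may assume $k=2$, by adding spectators that have a single possible input. Let $v=(c_2,-c_1)/\gcd(c_1,c_2)$, where $c_1,c_2$ are the spectators' coefficients. As in Lemma~\ref{lem:sum}, the term of index $o$ in $W$ exceeds an integer $j\ge0$ exactly when some input $(y,z)$ with output $o$ has $z+jv\in[M_1]\times[M_2]$. So $W$ is the number of images of the integer points $(y,z,j)$ of a polytope in dimension $t+3$ under the linear map $(y,z,j)\mapsto(o,j)$. Recall~\ref{rec:barvinok} applies.

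For $k\ge3$, take an instance from Theorem~\ref{thm:hard} and add the missing targets and spectators one at a time. Give each a one-bit input and a coefficient that exceeds every output possible so far. The new output is equivalent to the old output together with the added bits, so the vulnerability is unchanged.
\end{proof}

The coefficients in Theorem~\ref{thm:hard} are very large. The next result shows that, for a fixed number of spectators and one target, large input spaces alone cause no difficulty.

\begin{theorem}\label{thm:small}
Consider one target and $k\ge1$ spectators with independent uniform inputs, and let $\lambda=\lcm(c_0,\dots,c_k)\le C^{k+1}$. Then $\V(Y\mid O)$ can be computed exactly in time polynomial in $2^k$, $\lambda$ and $\log(M_0\cdots M_k)$.
\end{theorem}

\begin{proof}
Below, ``few'' means polynomially many in these three parameters, and a \emph{piece} is a set of consecutive elements of a residue class modulo $\lambda$. We have
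\[ \sum_sN(s)X^s=\frac{\Theta(X)}{(1-X^\lambda)^k},\qquad
\Theta(X)=\prod_{i=1}^k(1-X^{c_iM_i})\prod_{i=1}^k\frac{1-X^\lambda}{1-X^{c_i}} . \]
The polynomial $\Theta=\sum_e\Theta_eX^e$ has at most $2^kk\lambda$ monomials, and
\[ N(s)=\sum_{e\le s,\ \lambda\mid s-e}\Theta_e\binom{(s-e)/\lambda+k-1}{k-1}. \]
So $\Z$ splits into few pieces, on each of which $N$ is an explicit polynomial of degree less than $k$. Real roots can be located to the nearest integers in polynomial time, by Sturm sequences and bisection. Cutting at the roots of the non-zero derivatives, we make $N$ monotone on every piece. Let $E$ be the set of endpoints of the pieces.

The window $\{o-c_0y\mid y\in[M_0]\}$ meets each residue class modulo $\lambda$ in consecutive elements. The maximum of $N$ on the window is therefore attained at a point of $E$, or at one of the first or last $\lambda/c_0$ values of $y$. So the term of index $o$ in $W$ is the maximum of the following few functions of $o$:
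\begin{itemize}
\item $N(o-c_0y)$, for each of these extreme values $y\in[M_0]$;
\item for each $e\in E$, the function equal to $N(e)$ if $e$ lies in the window, and to $0$ otherwise.
\end{itemize}
Each of them is a polynomial of degree less than $k$ on each of few pieces. Take the common refinement of these pieces within the range of the output, and cut it at the roots of all non-zero pairwise differences. On each of the few resulting pieces a single polynomial is maximal. We sum it over the piece with the formulas for sums of powers, and add up the results to obtain $W$.
\end{proof}

\section{Examples}\label{sec:examples}

We first apply Theorem~\ref{thm:four} to large input spaces. Both cases of Theorem~\ref{thm:basis} occur.

\begin{example}
Let $O=5Y+3Z_1+4Z_2$, with all inputs uniform on $\lr{0}{m}$, where $m\ge16$ is a multiple of $4$. Then $d=1$, $(a,b)=(3,4)$ and $\tau=T=m/4$. Lemma~\ref{lem:signs} returns the three moves of Example~\ref{ex:small}, with $(u^0_0,u^1_1,u^2_2)=(2,3,2)$.

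The full box falls under Case~1, and \eqref{eq:G} gives $G_0=12m-3$. The box of layer $\tau$ has sizes $(m+1,1,m/4+1)$ and falls under Case~2 with $i=1$. One step leads to $p=(1,1,-2)$ and $q=(3,-1,-3)$, with $p+q=(4,0,-5)$. Thus $G_\tau=\Pi(0)-\Pi(p+q)=6m-11$, and
\[ \V(Y\mid O)=\frac{9m^2+33m-44}{4(m+1)^3}. \]
For $m=5\times10^{12}$, the target retains about $41.02$ of its initial $42.19$ bits of min-entropy.
\end{example}

The last term of \eqref{eq:Wn} comes into play when the target's coefficient is comparable to the whole range of the spectators' sum.

\begin{example}
Let $O=3Y+Z_1+Z_2$ with sizes $(2,4,4)$. Here $T=3$, $\tau=1$, $G_0=10$ and $G_1=8$, so $W=10+8+2\cdot2\cdot2=26$. As a check, $N$ takes the values $1,2,3,4,3,2,1$ on $\lr{0}{6}$. The terms $\max(N(o),N(o-3))$ are then $1,2,3,4,3,3,4,3,2,1$, which add up to $26$. The attacker guesses $Y$ with probability $13/16$.
\end{example}

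\section{Conclusion}\label{sec:conclusion}

Under independent uniform priors, the three-party formula of Ah-Fat and Huth extends to four parties with the same logarithmic operation count. With five parties, exact evaluation is \#P-hard. For a fixed number of parties it is the number of spectators that decides the complexity, and for a single target the hardness disappears when the coefficients are small.

Two questions remain. Theorem~\ref{thm:hard} covers equal input spaces, and also input spaces much larger than the coefficients, but we have not proved hardness under both restrictions at once. It would also be useful to know which families of non-uniform priors admit an exact four-party formula.

\end{document}
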